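# A short proof of the recovery guarantees for max-stable random vectors with discrete spectral measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boulin (2024) estimates the number of factors and the loading matrix $A$ of a heavy-tailed linear factor model from strongly mixing observations. We give a short, self-contained proof of the guarantees for this estimator. One counting inequality gives both identifiability and exact recovery of the pure variables. Two evaluations of a monotone function give the error bound, support recovery and cluster recovery together. The projection step of the estimator can be read in two ways, and the same proof covers both. For projection onto the whole simplex, we obtain the full theorem with the constant $4$ lowered to $3$. For projection onto the selected face, the stated error bound is false; we prove it with a sharp correction term, and all other conclusions are unchanged.

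**Keywords:** Extremal correlation, Linear factor model, Pure variables, Soft clustering, Strong mixing.

## 1. Introduction

Consider the linear factor model
$$\mathbf X=A\mathbf Z+\mathbf E,$$
where $A\in[0,\infty)^{d\times K}$, the $K$ factors in $\mathbf Z$ are asymptotically independent with unit Pareto tails, and the noise $\mathbf E$ has a lighter tail. Neither $K$ nor $A$ is known. We take $d\ge2$ and assume the following throughout.

**Condition (i).** Each row of $A$ sums to one.

**Condition (ii).** For each $a\in[K]$, the set $I_a=\{i\in[d]:A_{ia}=1\}$ is non-empty.

The indices in $I=\bigcup_aI_a$ are called pure, and we put $J=[d]\setminus I$. The soft clusters are $G_a=\{j:A_{ja}>0\}$. The maxima of the model are described by the stable tail dependence function
$$L(\mathbf z)=\sum_{a=1}^K\max_{j\in[d]}A_{ja}z^{(j)},\tag{1}$$
and the model enters our assumptions only through (1).

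**Outline of the literature.** Bing et al. (2020) developed overlapping clustering with pure variables for covariance matrices. Boulin (2024) adapted their scheme to extremal correlations. That paper establishes identifiability (Theorems 2 and 3), a concentration inequality (Theorem 4) and recovery of the pure variables (Theorem 5). These lead to its main result, Theorem 6, on the estimation of $A$ and of the clusters.

The closest later work is Boulin and Bücher (2025). It treats independent observations and measures the signal through the smallest non-zero loading. Boulin and Bücher (2026) study a related latent model. For dependent data and arbitrarily small loadings, the only proof we know of is that of Boulin (2024), and we compare with it.

**Our contribution.** We prove the main result together with everything it relies on.

1. Members of a clique have disjoint sets of large loadings. Counting these sets describes every maximum clique (Lemma 1). This replaces both the separate identifiability proof and the case analysis of the algorithm, along with their three auxiliary lemmata. The count is a noise-tolerant form of a pigeonhole argument that Gissibl, Klüppelberg and Otto (2018, Theorem 2.7 and Lemma 2.8) use for exact extremal correlations.
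2. Projection onto a simplex subtracts a scalar from the coordinates. Bounding that scalar gives all three parts of the main theorem (Lemma 2). No projection inequality and no analysis of the sorting formula is needed.
3. The concentration step uses the same decomposition as Boulin (2024), carried out with a single union bound. Its input is a Bernstein inequality of Merlevède, Peligrad and Rio (2009), which Boulin quotes. Appendix C proves the case needed by a shortened form of their argument. A reader who accepts the same citation can skip it.

Sections 2 to 4 contain the statements, and the appendices contain the proofs.

**Notations.** We write $[d]=\{1,\dots,d\}$, $x\wedge y=\min(x,y)$ and $x_+=\max(x,0)$. The support of a vector or matrix is the set of positions of its non-zero entries. A clique is a set of pairwise adjacent vertices, and a maximum clique is one of largest cardinality.

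## 2. Identifiability

For $i\ne j$, the extremal correlation associated with (1) is $\chi(i,j)=2-L(\mathbf e_i+\mathbf e_j)$, and $\chi(i,i)=1$. Since $x+y-\max(x,y)=x\wedge y$, Condition (i) gives
$$\chi(i,j)=\sum_{a=1}^KA_{ia}\wedge A_{ja},\qquad\text{and so}\qquad\chi(i,j)=A_{ja}\ \text{ for } i\in I_a.\tag{2}$$

**Theorem 1.** *Join distinct $i,j\in[d]$ when $\chi(i,j)=0$. The maximum cliques of this graph are the sets formed by choosing one element from each $I_a$. For $i\in I_a$, we have $I_a=\{j:\chi(i,j)=1\}$. The matrix $(\chi(i,j))$ determines $K$ and $I$, and it determines $(I_a)$, $A$ and $(G_a)$ up to a permutation of the factors.*

This is the case of zero noise in Lemma 1.

## 3. Estimation

We observe $\mathbf X_1,\dots,\mathbf X_n$ from a strictly stationary process with continuous margins. Fix a block length $m$ with $k=\lfloor n/m\rfloor\ge4$. For $\ell\in[k]$ and $j\in[d]$, let
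$$M_\ell^{(j)}=\max_{(\ell-1)m<t\le\ell m}X_t^{(j)},\qquad U_\ell^{(j)}=F_m^{(j)}(M_\ell^{(j)}),\qquad \hat U_\ell^{(j)}=\frac1{k+1}\sum_{r=1}^k\mathbf 1\{M_r^{(j)}\le M_\ell^{(j)}\}.$$
Here $F_m^{(j)}$ is the distribution function of $M_1^{(j)}$. It is continuous, so $U_\ell^{(j)}$ is uniform on $[0,1]$.

**Definition 1** (Data generative process). The copula $C_m$ of the block maxima satisfies $C_m(\mathbf u)\ge\prod_ju^{(j)}$. As $m\to\infty$, it converges to the extreme value copula with stable tail dependence function (1).

For $i\ne j$, the madogram and its empirical version are
$$\nu_m(i,j)=\frac12\mathbb E\big|U_1^{(i)}-U_1^{(j)}\big|,\qquad\hat\nu(i,j)=\frac1{2k}\sum_{\ell=1}^k\big|\hat U_\ell^{(i)}-\hat U_\ell^{(j)}\big|.$$
Writing $C_m^{(i,j)}$ for the bivariate margin, Definition 1 gives $\nu_m(i,j)=\frac12-\int_0^1C_m^{(i,j)}(u,u)\,du\le\frac16$. Put
$$f(x)=2-\frac{1/2+x}{1/2-x},\qquad\chi_m=f(\nu_m),\qquad\hat\chi=f(\hat\nu\wedge\tfrac16).$$
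We now recall Boulin's procedure, which uses $\hat\chi$ and a threshold $\delta$.

### 3.1 Estimation of $I$ and its partition

The algorithm PureVar joins distinct $i,j$ when $\hat\chi(i,j)\le\delta$ and takes any maximum clique. For each $i$ in this clique, it forms the group
$$\{i\}\cup\{j\ne i:\hat\chi(i,j)\ge1-\delta\}.\tag{3}$$
If a group meets an earlier one, the two are replaced by their intersection. The resulting groups are $\hat I_1,\dots,\hat I_{\hat K}$, and their union is $\hat I$.

### 3.2 Estimation of $A$ and the soft clusters

For $j\in\hat I_a$, the row $\hat A_{j\cdot}$ is the $a$th unit vector. For $j\notin\hat I$, put
$$y_a=\frac1{|\hat I_a|}\sum_{i\in\hat I_a}\hat\chi(i,j),\qquad a\in[\hat K].$$
The row $\hat A_{j\cdot}=\hat\beta$ is obtained by thresholding $y$, projecting onto a unit simplex, and keeping the selected coordinates:
$$S=\{a:y_a>\delta\},\qquad v=y\mathbf 1_S,\qquad\sum_{a\in D}(v_a-\tau)_+=1,\qquad\hat\beta=(v-\tau)_+\mathbf 1_S.\tag{4}$$
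If $S$ is empty, we set $\hat\beta=0$. The third equation defines $\tau$. It is the usual formula for Euclidean projection onto the simplex of $\mathbb R^D$ (Duchi et al. 2008).

Equation (11) of Boulin (2024) allows two choices of $D$.

- The **full version** has $D=[\hat K]$. It matches the notation of that equation and the text before it, which project in $\hat K$ dimensions. Its rows may sum to less than one.
- The **face version** has $D=S$. It matches the method of Kyrillidis et al. (2013) cited there, and it is the choice made by Boulin and Bücher (2025).

In both versions, the estimated clusters are $\hat G_a=\{j:\hat A_{ja}>0\}$.

## 4. Statistical guarantees

For $\sigma$-fields $\mathcal A$ and $\mathcal B$, let $\alpha(\mathcal A,\mathcal B)=\sup_{E\in\mathcal A,F\in\mathcal B}|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$. In this section we assume Definition 1 and, for some $c>0$,
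$$\alpha\big(\sigma(\mathbf X_t:t\le r),\ \sigma(\mathbf X_t:t\ge r+h)\big)\le e^{-2ch},\qquad r,h\ge1.\tag{5}$$
Define the rate and the bias by
$$\varepsilon_k=\sqrt{\frac{\ln(kd)}k}+\frac{\ln k\,\ln\ln k\,\ln(kd)}k,\qquad d_m=\max_{i\ne j}|\chi_m(i,j)-\chi(i,j)|.$$

**Theorem 2.** *For every $c_0>0$ there is $c_1$, depending only on $c$ and $c_0$, such that*
$$\mathbb P\Big\{\max_{i\ne j}|\hat\chi(i,j)-\chi_m(i,j)|\ge c_1\varepsilon_k\Big\}\le d^{-c_0}.$$

We run the procedure with $\delta=d_m+c_1\varepsilon_k$. By Theorem 2, the event
$$\mathcal E=\Big\{\max_{i\ne j}|\hat\chi(i,j)-\chi(i,j)|\le\delta\Big\}$$
has probability at least $1-d^{-c_0}$.

### 4.1 Statistical guarantees for $\hat K$, $\hat I$ and its partition

**Condition (SSC).** We have $\delta<1/2$, and each row with index in $J$ has at least two entries larger than $2\delta$.

*Remark 1.* Boulin also requires $A_{ja}<1-2\delta$ for $j\in J$, which follows from this condition and the row sums.

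The inequality $\delta<1/2$ is automatic when $J\ne\emptyset$. When $J=\emptyset$, Boulin's proof uses it tacitly to separate different pure groups, and it cannot be dropped. For example, take $d=K=2$, $m=1$ and independent observations with a Gaussian copula such that $\chi_1(1,2)=1/2$. Then $\delta=1/2+c_1\varepsilon_k$. By Theorem 2, with high probability $\hat\chi(1,2)\ge1-\delta$, and so $\hat K=1$.

**Theorem 3.** *Assume (SSC). On $\mathcal E$, whichever maximum clique is chosen, $\hat K=K$, $\hat I=I$, and the groups can be relabelled so that $\hat I_a=I_a$ for all $a$.*

### 4.2 Statistical guarantees for $\hat A$

We use the labelling of Theorem 3. The loss is
$$L_2(\hat A,A)=\min_P\max_{j\in[d]}\|(\hat AP)_{j\cdot}-A_{j\cdot}\|_2,$$
where $P$ ranges over the permutation matrices. Let
$$s(j)=|\{a:A_{ja}>0\}|,\qquad s=\max_js(j),\qquad t(j)=|\{a:A_{ja}\le2\delta\}|.$$
Let $J_1$ consist of those $j\in J$ whose non-zero loadings all exceed $2\delta$. Finally, let
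$$w=\max_j\sum_aA_{ja}\mathbf 1\{A_{ja}\le2\delta\}$$
be the largest mass that a row places on small loadings.

**Theorem 4** (Main theorem). *Assume (SSC). On $\mathcal E$, and hence with probability at least $1-d^{-c_0}$, the following hold.*

**(a)** *The full version satisfies*
$$L_2(\hat A,A)\le3\sqrt s\,\delta,$$
*and the face version satisfies $L_2(\hat A,A)\le3\sqrt s\,\delta+w/\sqrt2$.*

**(b)** *For both versions,*
$$\operatorname{supp}(A_{J_1})\subseteq\{(j,a):A_{ja}>2\delta\}\subseteq\operatorname{supp}(\hat A)\subseteq\operatorname{supp}(A),$$
*where $A_{J_1}$ consists of the rows indexed by $J_1$.*

**(c)** *For both versions, with the convention $0/0=0$, the total false positive and false negative proportions satisfy*
$$\mathrm{TFPP}=\frac{|\operatorname{supp}\hat A\setminus\operatorname{supp}A|}{dK-|\operatorname{supp}A|}=0,\qquad
\mathrm{TFNP}=\frac{|\operatorname{supp}A\setminus\operatorname{supp}\hat A|}{|\operatorname{supp}A|}\le\frac{\sum_{j\in J\setminus J_1}t(j)}{|I|+\sum_{j\in J}s(j)}.$$

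Theorem 6 of Boulin (2024) has the bound $4\sqrt s\,\delta$ in (a). Theorem 4 therefore contains it for the full version. It also contains it for the face version when $w\le\sqrt{2s}\,\delta$, in particular when $J_1=J$. In general, that bound fails for the face version, and the coefficient $1/\sqrt2$ in our correction is optimal.

**Proposition 1.** *Fix any sufficiently large $c_1$. For every large $K$, there are a process and a sample size satisfying the assumptions of Theorem 4 such that $w=1/2$ and $\sqrt s\,\delta\le2\sqrt K/(K-2)$, while the face version has $L_2(\hat A,A)\ge w/\sqrt2$ with probability at least $1-1/d$.*

## 5. Discussion

Theorems 3 and 4 use the data only through $\mathcal E$. They therefore apply to any symmetric estimator of the extremal correlations that is uniformly accurate.

The failure in Proposition 1 comes from many small loadings being thresholded to zero, after which the face projection moves their mass onto a few coordinates. The original proof compares the projection with the true row restricted to $S$, but this restriction then lies outside the simplex. The problem does not arise when every non-zero loading exceeds twice the threshold, as under the signal condition in Theorem 3.2 of Boulin and Bücher (2025).

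## Appendix A. Proofs of Section 2

**Lemma 1.** *Let $\delta\ge0$ satisfy (SSC), and let $\hat\chi$ be any symmetric matrix within $\delta$ of $\chi$ off the diagonal. The maximum cliques in PureVar are the sets formed by choosing one element from each $I_a$. For $i\in I_a$, the group (3) equals $I_a$.*

*Proof.* Put $H_j=\{a:A_{ja}>2\delta\}$. By (SSC), $H_j=\{a\}$ for $j\in I_a$, and $|H_j|\ge2$ for $j\in J$.

If $i\ne j$ and $H_i$ meets $H_j$, then (2) gives $\chi(i,j)>2\delta$, so $i$ and $j$ are not adjacent. Every clique $Q$ thus has pairwise disjoint sets $H_j$, and
$$|Q|+|Q\cap J|\le\sum_{j\in Q}|H_j|\le K.$$
Choosing one element from each $I_a$ gives a clique of size $K$, since $\chi$ vanishes between different pure groups. So a maximum clique has size $K$ and avoids $J$. By disjointness, it meets each $I_a$ exactly once.

Now let $i\in I_a$ and $j\ne i$. By (2), $\hat\chi(i,j)$ is within $\delta$ of $A_{ja}$. If $j\in I_a$, then $A_{ja}=1$. Otherwise $H_j$ contains an index other than $a$, so $A_{ja}<1-2\delta$. Hence $\hat\chi(i,j)\ge1-\delta$ exactly when $j\in I_a$. ∎

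*Proof of Theorem 1.* A non-pure row has at least two positive entries, so (SSC) holds with $\delta=0$. Lemma 1 with $\hat\chi=\chi$ describes the maximum cliques and recovers the groups $I_a$. Equation (2) then gives every entry of $A$. ∎

## Appendix B. Proofs of Section 4

*Proof of Theorem 2.* Let $\Gamma_j(u)=k^{-1}\sum_\ell\mathbf 1\{U_\ell^{(j)}\le u\}$. Consider the averages
$$\Gamma_j(q/k)\quad(j\in[d],\ q\in[k]),\qquad\frac1{2k}\sum_\ell\big|U_\ell^{(i)}-U_\ell^{(j)}\big|\quad(i<j).$$
There are at most $(kd)^2$ of them, and their summands lie in $[0,1]$. The summands satisfy (5), because blocks at lag $h$ are at distance $(h-1)m+1\ge h$.

Apply Lemma 3 with $x=(c_0+2)\ln(kd)$ and take a union bound. With probability at least $1-d^{-c_0}$, all these averages are within $\eta=C(c_0+2)\varepsilon_k$ of their means.

On this event, monotonicity gives $|\Gamma_j(u)-u|\le\eta+1/k$ for all $u\in[0,1]$. Almost surely, $M_r^{(j)}\le M_\ell^{(j)}$ is equivalent to $U_r^{(j)}\le U_\ell^{(j)}$, so $\hat U_\ell^{(j)}=\frac k{k+1}\Gamma_j(U_\ell^{(j)})$, even with ties. Therefore
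$$\big|\hat U_\ell^{(j)}-U_\ell^{(j)}\big|\le\eta+2/k,\qquad\text{and so}\qquad|\hat\nu(i,j)-\nu_m(i,j)|\le2\eta+2/k.$$
The map $x\mapsto f(x\wedge\frac16)$ is $9$-Lipschitz on $[0,\infty)$, and $1/k<\varepsilon_k$. The result follows with $c_1=18\{C(c_0+2)+1\}$. ∎

### B.1 Proof of Section 4.1

*Proof of Theorem 3.* On $\mathcal E$, Lemma 1 shows that the groups (3) are $I_1,\dots,I_K$ in some order. They are disjoint, so none is altered. ∎

### B.2 Proofs of Section 4.2

**Lemma 2.** *Let $\beta\in\mathbb R^K$ be a probability vector with at most $s$ non-zero entries, and let $\|y-\beta\|_\infty\le\delta$. Define $\hat\beta$ by (4), for any non-empty $D$ with $S\subseteq D\subseteq[K]$. Put $\mu=\sum_{a\notin D}\beta_a$. Then*
$$\{a:\beta_a>2\delta\}\subseteq S=\operatorname{supp}\hat\beta\subseteq\operatorname{supp}\beta,\qquad\|\hat\beta-\beta\|_2\le3\sqrt s\,\delta+\frac\mu{\sqrt{|D|}}.$$

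*Proof.* If $\beta_a>2\delta$ then $y_a>\delta$, and if $y_a>\delta$ then $\beta_a>0$. This gives the inclusions for $S$, and it follows that
$$\beta_a-2\delta\le v_a\le\beta_a+\delta\qquad\text{for all }a.$$
Hence the function $\varphi(z)=\sum_{a\in D}(v_a-z)_+$ satisfies
$$\varphi(\delta)\le\sum_{a\in D}\beta_a\le1,\qquad\varphi\Big(-2\delta-\frac\mu{|D|}\Big)\ge\sum_{a\in D}\beta_a+\mu=1.$$
It is non-increasing, and strictly decreasing where it is positive. Since $\varphi(\tau)=1$, we obtain
$$-2\delta-\mu/|D|\le\tau\le\delta.$$
For $a\in S$, this gives $\hat\beta_a=y_a-\tau>0$ and $|\hat\beta_a-\beta_a|\le3\delta+\mu/|D|$. For $a\notin S$, we have $\hat\beta_a=0$ and $\beta_a\le2\delta$. Thus, coordinate by coordinate,
$$|\hat\beta-\beta|\le3\delta\,\mathbf 1_{\operatorname{supp}\beta}+\frac\mu{|D|}\mathbf 1_D.$$
Taking Euclidean norms finishes the proof. ∎

*Proof of Theorem 4.* By Theorem 3, the pure rows are estimated exactly. For $j\in J$, equation (2) shows that $y_a$ is an average of numbers within $\delta$ of $A_{ja}$. So Lemma 2 applies with $\beta=A_{j\cdot}$.

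In the full version, $\mu=0$. In the face version, $D=S$ contains every $a$ with $A_{ja}>2\delta$, so $|D|\ge2$ and $\mu\le w$. This proves (a), and the inclusions in Lemma 2 give (b).

By (b), there are no false positives. A false negative has $0<A_{ja}\le2\delta$, so it lies in a row $j\in J\setminus J_1$, and that row contains at most $t(j)$ of them. Since $|\operatorname{supp}A|=|I|+\sum_{j\in J}s(j)$, part (c) follows. ∎

The next proof concerns sharpness only.

*Proof of Proposition 1.* Let $d=K+1$. Form $A$ by appending to the $K\times K$ identity matrix the row
$$\Big(\frac14,\ \frac14,\ \frac1{2(K-2)},\ \dots,\ \frac1{2(K-2)}\Big).$$
Put $X_t^{(j)}=\max_aA_{ja}Z_t^{(a)}$, where all the $Z_t^{(a)}$ are independent unit Fréchet variables. Then (5) holds. For every $m$, the copula $C_m$ is the extreme value copula given by (1), and $L(\mathbf z)\le\sum_jz^{(j)}$, so Definition 1 holds. Moreover $C_m^{(i,j)}(u,u)=u^{2-\chi(i,j)}$, which gives $d_m=0$.

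Let $c_1$ be at least twice the constant of Theorem 2 for $c_0=1$. Take $m=1$, and let $n=k\ge4$ be the largest integer with $c_1\varepsilon_k\ge1/(K-2)$; it exists for large $K$. Since $k\varepsilon_k$ increases with $k$, we have $\varepsilon_k\le2\varepsilon_{k+1}$. Therefore
$$\frac1{K-2}\le\delta<\frac2{K-2}.$$
For large $K$, Condition (SSC) holds, $s=K$ and $w=1/2$.

With probability at least $1-1/d$, every $\hat\chi(i,j)$ is within $\delta/2$ of $\chi(i,j)$. Theorem 3 then applies. In the last row, $y_a\le\delta$ for all $a\ge3$, so $S=\{1,2\}$. The face version puts total mass $1$ on these two coordinates, whereas any two entries of the true row sum to at most $1/2$. By the Cauchy–Schwarz inequality, the error is at least $1/(2\sqrt2)=w/\sqrt2$ under every permutation of the columns. ∎

## Appendix C. Supplementary lemma

The following is a case of Theorem 1 of Merlevède, Peligrad and Rio (2009). The Cantor-type construction in the proof is theirs. Restricting to $x\ge\ln k$ lets us finish with a union bound.

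**Lemma 3.** *Let $k\ge4$, and let $Y_1,\dots,Y_k$ be centred random variables with $|Y_\ell|\le1$ that satisfy the mixing bound (5). There is $C$, depending only on $c$, such that for all $x\ge\ln k$,*
$$\mathbb P\Big\{\Big|\sum_{\ell=1}^kY_\ell\Big|>C\big(\sqrt{kx}+x\ln k\,\ln\ln k\big)\Big\}\le e^{-x}.$$

*Proof.* We may assume $c\le1$. Write $Y(T)=\sum_{\ell\in T}Y_\ell$ and $B=3\ln k/c$.

Suppose that $V$ and $W$ take values in intervals of lengths $p$ and $q$. Hoeffding's identity $\operatorname{Cov}(V,W)=\iint\operatorname{Cov}(\mathbf 1_{V>u},\mathbf 1_{W>u'})\,du\,du'$ gives the classical bound
$$|\operatorname{Cov}(V,W)|\le pq\,\alpha(\sigma(V),\sigma(W)).\tag{6}$$
In particular, $\mathbb E\,Y(T)^2\le\kappa|T|$ for every $T$, where $\kappa=1+8\sum_{h\ge1}e^{-2ch}$.

*Step 1.* We show that for non-empty $T\subseteq[k]$ and $0<\lambda\le1$, there is a deterministic set $T'\subseteq T$ with
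$$|T\setminus T'|\le B\lambda|T|,\qquad\mathbb E\,e^{\pm\lambda Y(T')}\le e^{1+\kappa\lambda^2|T|}.\tag{7}$$

Starting from $T$, repeatedly split each piece $P$ with $|P|>1/\lambda$ into its lower and upper halves $P_-$ and $P_+$, of sizes $\lfloor|P|/2\rfloor$ and $\lceil|P|/2\rceil$. When the splitting has ended, delete for each split piece $P$ the
$$g_P=\Big\lfloor\frac{\lambda|P|+\ln k}{2c}\Big\rfloor$$
smallest elements of $P_+$, or all of $P_+$ if it has fewer. Let $T'$ be what remains.

Splits occur in at most $\lceil\log_2k\rceil\le3\ln k$ generations, and the pieces of one generation are disjoint. Each half has more than $1/(3\lambda)$ elements, so there are at most $3\lambda|T|$ splits. Hence
$$\sum_Pg_P\le\frac{3\lambda|T|\ln k+3\lambda|T|\ln k}{2c}=B\lambda|T|.$$

Put $\psi(P)=\mathbb E\,e^{\lambda Y(P\cap T')}$, which is at least $1$ by Jensen's inequality. For an unsplit piece, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\psi(P)\le e^{\kappa\lambda^2|P|}$. For a split piece, the surviving elements of $P_-$ and $P_+$ are at distance at least $g_P+1$. So (5) and (6) give
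$$\psi(P)\le\psi(P_-)\psi(P_+)+e^{\lambda|P|-2c(g_P+1)}\le(1+1/k)\,\psi(P_-)\psi(P_+).$$
There are fewer than $k$ splits, so $\psi(T)\le e^{1+\kappa\lambda^2|T|}$. The same argument applies to $-Y$, which proves (7).

*Step 2.* Put $T_0=[k]$. While $T_r$ is non-empty, apply Step 1 to it with
$$\lambda_r=\min\Big\{\sqrt{x/|T_r|},\ \frac1{2B}\Big\},$$
and set $T_{r+1}=T_r\setminus T_r'$. Once $T_r$ is empty, take $T_r'$ and all later sets to be empty.

By (7), $|T_{r+1}|\le|T_r|/2$ and $|T_1|\le B\sqrt{kx}$. Thus $|T_R|\le\sqrt{kx}$ for $R=1+\lceil\log_2B\rceil$.

For each non-empty $T_r$, Markov's inequality and (7) show that
$$|Y(T_r')|\le\kappa\lambda_r|T_r|+\frac{4x}{\lambda_r}\le(\kappa+4)\sqrt{2^{-r}kx}+8Bx$$
outside an event of probability at most $2e^{1-4x}$. At most $k$ of the sets $T_r$ are non-empty, and $2ke^{1-4x}\le e^{-x}$ because $e^{3x}\ge k^3\ge2ek$.

The sets $T_0',\dots,T_{R-1}',T_R$ partition $[k]$, and $|Y(T_R)|\le|T_R|$. Summing, we obtain with probability at least $1-e^{-x}$
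$$|Y([k])|\le(4\kappa+17)\sqrt{kx}+8RBx.$$
Since $k\ge4$, the product $RB$ is at most a constant depending on $c$ times $\ln k\,\ln\ln k$. ∎
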